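# Short Paths on Integer Hulls and a Primal Simplex Method for Balanced Network Flows

Claude

*Autonomous unpublished manuscript*

We bound the diameter of an integer hull without using its facets. If an integer program has $k$ inequality constraints and a pointed relaxation, and its Graver basis in the slack variables has 1-norm at most $L$, then its integer hull has diameter $O(kL\log(kL))$ for every right-hand side. In particular, if the integer matrix $A$ has full column rank $d$ and all its $d\times d$ minors are at most $\Delta$ in absolute value, the integer hull of $Az\le b$ has diameter polynomial in $d$ and $\Delta$. The same argument yields a randomized primal simplex method for min-cost balanced circulations on $n$ node pairs and $m$ arc pairs. From any vertex, it reaches an optimum along an expected number of $O(m^2n^3\log(mn))$ cost-decreasing edges, and it finds each edge in strongly polynomial time.

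Keywords: capacitated matching problems; balanced network flows; primal algorithms; integer hulls; diameter of polyhedra; bounded subdeterminants

## 1. PRELIMINARIES

Fremuth-Paeger and Jungnickel [13] gave a strongly polynomial primal-dual (PD) algorithm for min-cost balanced circulations, and asked whether a polynomial primal algorithm exists. We take up this question in a strict form. The primal 1-matching algorithm of Cunningham and Marsh [6] is a variant of the simplex method, and so we require that the method moves along edges of the balanced circulation polytope and lowers the cost in every step. For ordinary flows, Orlin [21] gave a strongly polynomial method of this kind.

The balanced circulation polytope is an integer hull. It can have exponentially many facets, and its coordinates can be arbitrarily large. The argument which overcomes this applies to integer programs in general, and we present it in that setting.

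Let $\Lambda\subseteq\mathbf Z^k$ be a lattice of rank $d\ge1$, let $x^0\in\mathbf Z^k$, and put

$$S:=\{x\in x^0+\Lambda: x\ge0\},\qquad H:=\operatorname{conv}S .$$

We assume $S\neq\emptyset$. Then the **integer hull** $H$ is a pointed polyhedron [19]. Every integer program with a pointed relaxation takes this form in its slack variables, and this change of variables preserves the faces of the hull. We need two cases:

- For $Az\le b$ with $A\in\mathbf Z^{k\times d}$ of rank $d$, take $x=b-Az$ and $\Lambda=A\mathbf Z^d$.
- For $Mf=\beta$, $l\le f\le u$, take $x=(f-l,\,u-f)$ and $\Lambda=\{(g,-g): g\text{ integral},\ Mg=0\}$.

All constraint data are integral. An **edge** always means a bounded edge, and the **diameter** is that of the graph of vertices and edges. A path is **monotone** for a linear function if this function strictly decreases along it.

Write $g\sqsubseteq h$ if $g_ih_i\ge0$ and $|g_i|\le|h_i|$ for all $i$. The **Graver basis** $\mathcal G$ is the finite set of $\sqsubseteq$-minimal nonzero vectors of $\Lambda$. Every $h\in\Lambda$ is a sum of vectors $g\in\mathcal G$ with $g\sqsubseteq h$. Throughout, $L\ge2$ is a number with

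$$\|g\|_1\le L\qquad\text{for all } g\in\mathcal G .$$

It does not depend on $x^0$, that is, on right-hand sides and capacities. We prove the following:

- The diameter of $H$ is $O(kL\log(kL))$ (Theorem 4.3).
- A balanced circulation polytope on $n$ node pairs and $m$ arc pairs has diameter $O(mn\log(mn))$. A randomized pivot rule leads from any vertex to an optimum on a monotone path of expected length $O(m^2n^3\log(mn))$ (Corollary 6.2 and Theorem 7.1).
- If $A$ has full column rank $d$ and its $d\times d$ minors are at most $\Delta$ in absolute value, the integer hull of $Az\le b$ has diameter $O(d^5\Delta^5\log(2d\Delta))$. For fixed $\Delta$ and any objective which is bounded below, every vertex also has a monotone path of polynomial length to an optimum (Theorems 8.1 and 8.3).

For the *relaxation* $\{z:Az\le b\}$, polynomial diameter bounds were proved by Dyer and Frieze [9] in the totally unimodular case and by Bonifas et al. [2] for bounded subdeterminants. Constructive bounds are due to Brunsch and Röglin [4] and to Dadush and Hähnle [7]. These results need well-conditioned facet normals or wide normal cones, and the facets of an integer hull are in general not given by the rows of $A$. The bound of Kleinschmidt and Onn [15] for lattice polytopes does apply to integer hulls, but it grows linearly with the size of the coordinates. To our knowledge, no bound polynomial in $k$ and $L$, or in $d$ and $\Delta$, was known for integer hulls.

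Generic augmentation methods [8, 23] reach an integer optimum by a weakly polynomial number of improving steps, and so they are primal in a wider sense. Their steps need not follow edges.

Our pivots are moves to adjacent vertices, not basis exchanges in an LP description. We do not claim that the resulting algorithm is faster than the PD algorithm.

## 2. EDGES AND LABELS

Let $e$ be an edge of $H$, and name its end points $x$ and $y$ in an arbitrary but fixed way. The **direction** of $e$ is the shortest vector $g\in\Lambda$ which is a positive multiple of $y-x$. Note that $x+g\in S$. The first statement is well known.

**Lemma 2.1.** *The direction of every edge belongs to $\mathcal G$.*

**Proof.** Otherwise, $g=g'+g''$ with nonzero lattice vectors $g',g''\sqsubseteq g$. Then $x+g'$ and $x+g''$ lie in $S$, and their midpoint lies on $e$. Since $e$ is a face, both points lie on $e$. This contradicts the choice of $g$. ∎

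At a vertex of $H$, none of the constraints $x_i\ge0$ need be tight. The next lemma says that, along every edge, some slack nevertheless passes a power of two which is not large compared with the step in this coordinate.

**Lemma 2.2.** *For every edge $e=xy$ with direction $g$, there are an index $i$ and a number $\sigma\in\{1,2,4,\dots\}$ such that*

$$x_i<\sigma\le y_i\qquad\text{and}\qquad g_i\ge\sigma/2 .$$

**Proof.** Since $x$ is a vertex and $x+g\in S$, we have $x-g\notin S$. Hence $g_i\ge x_i+1$ for some $i$. Let $\sigma$ be the least power of two which exceeds $x_i$. Then $\sigma\le2x_i+1\le x_i+g_i\le y_i$, and $\sigma\le2g_i$. ∎

We fix one such pair $(i,\sigma)$ for every edge and call it the **label** of the edge.

As an example, join the triangles $123$ and $456$ by the graph edge $34$. Consider the perfect $b$-matchings $f$ with degree 5 at the nodes 3 and 4, degree 3 elsewhere, and bounds $0\le f\le5$. They are determined by $f(34)\in\{1,3,5\}$, so $H$ is a segment. At the vertex with $f(34)=1$, all values are 1 or 2, and no bound is tight. The direction raises $f(34)$ by two. The lower slack of $34$, together with $\sigma=2$, is a label.

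## 3. RANDOM PARAMETRIC PATHS

Let $p$ and $q$ be linear functions which are bounded below on $H$. Choose $X$ uniformly in $[0,1]^k$, and minimize

$$\varphi_\lambda(x):=p(x)+\lambda q(x)+X\cdot x,\qquad\lambda\ge0,$$

over $H$. This is the parametric rule of Gass and Saaty [14] with a random perturbation, as in [4, 7].

**Observation 3.1.** *With probability one, the minimizer of $\varphi_0$ is unique, and the optimal faces for $\lambda\ge0$ are the vertices and edges of a path. This path is monotone for $q$ and ends at a minimizer of $q$.*

**Proof.** Almost surely $X>0$, and then all optimal faces are bounded. For a fixed vector $h\ne0$, the equation $\varphi_0(h)=0$ has probability zero. Since $H$ has finitely many faces, this gives uniqueness for $\lambda=0$.

If also $q(h)=0$, then $\varphi_\lambda(h)=\varphi_0(h)$ for all $\lambda$. Hence, almost surely, no face parallel to such a vector $h$ is ever optimal. This excludes all faces of dimension at least two and all edges on which $q$ is constant.

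Every other edge is optimal for at most one value of $\lambda$. At this value, the optimum passes from the end point with larger $q$ to the other one. For large $\lambda$, the optimal vertex minimizes $q$. ∎

We call this the **parametric path** for $p$ and $q$. Let $\nu(q)$ denote the number of integers $j$ such that $2^j\le|q(g)|<2^{j+1}$ holds for some $g\in\mathcal G$.

**Theorem 3.2.** *Suppose that $|p(g)|+L\le R$ for all $g\in\mathcal G$. Then the expected length of the parametric path is at most $8kR\,\nu(q)$.*

**Proof.** Fix a label $(i,\sigma)$ and an integer $j$. Let $\mathcal E$ be the set of edges with this label whose direction $g$ satisfies $2^j\le|q(g)|<2^{j+1}$. We show that the path contains at most $4R/\sigma$ edges of $\mathcal E$ in expectation. The theorem follows by summing over the $k$ indices $i$, over all $\sigma$, and over the $\nu(q)$ values of $j$ which Lemma 2.1 allows.

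Fix all coordinates of $X$ except $X_i$. For $e\in\mathcal E$, consider the pairs $(\lambda,X_i)\in[0,\infty)\times[0,1]$ for which $e$ lies in the optimal face. They form a convex set. This set is contained in the line $\varphi_\lambda(g)=0$, which has slope $-q(g)/g_i$.

Let the interval $J_e$ be the projection of this set to the $\lambda$-axis. The conditional probability that the path uses $e$ is at most the length of the projection to the $X_i$-axis. By Lemma 2.2, this length is

$$\frac{|q(g)|}{g_i}\,|J_e|\ \le\ \frac{2^{j+2}}{\sigma}\,|J_e| . \tag{1}$$

For $\lambda\in J_e$, we have $\lambda|q(g)|=|p(g)+X\cdot g|\le R$. Hence

$$J_e\subseteq[0,\,R/2^j] . \tag{2}$$

We claim that a fixed $\lambda$ almost surely lies in at most one of the intervals $J_e$, $e\in\mathcal E$. Here, the probability refers to the coordinates other than $X_i$.

Suppose that, for this $\lambda$, the edge $e=xy$ is optimal at $X_i=\xi$, and another edge $e'=x'y'$ of $\mathcal E$ is optimal at $X_i=\xi'\ge\xi$. Compare $x$ with $y'$ in both problems, and add the two inequalities. This gives

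$$(\xi'-\xi)(y'_i-x_i)\le0 .$$

But $x_i<\sigma\le y'_i$, and so $\xi=\xi'$. Then a face of dimension at least two is optimal. Each such face is parallel to a fixed vector $h\ne0$ with $h_i=0$. The equation $\varphi_\lambda(h)=0$ does not involve $X_i$ and has probability zero. This proves the claim.

By (2) and Fubini's theorem, the expectation of $\sum_{e\in\mathcal E}|J_e|$ is at most $R/2^j$. Together with (1), this yields the bound $4R/\sigma$. ∎

Fixing all random costs but one, and looking for a threshold in the remaining one, is the idea of the isolation lemma [20]. Brunsch et al. [3] used a related argument for the successive shortest path algorithm. What makes it work for integer hulls is Lemma 2.2: the thresholds are needed only at powers of two, and their contributions form a geometric series.

The next bound is a form of a lemma of Goemans (see [22]).

**Lemma 3.3.** *Every linear function $q$ satisfies $\nu(q)=O(d\log(dL))$. If $q$ takes integer values of absolute value at most $Q\ge1$ on $\mathcal G$, then $\nu(q)\le1+\log_2Q$.*

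**Proof.** The second statement is clear. For the first, take every second one of the integers $j$ counted by $\nu(q)$. Since $\mathcal G=-\mathcal G$, we obtain $r\ge\nu(q)/2$ vectors $g^1,\dots,g^r\in\mathcal G$ with $q(g^{t+1})>2q(g^t)>0$.

The $2^r$ subset sums of these vectors have distinct values under $q$, and their entries are at most $rL$ in absolute value. A vector of $\Lambda$ is determined by $d$ suitable coordinates. Hence $2^r\le(2rL+1)^d$, and $r=O(d\log(dL))$. ∎

## 4. THE DIAMETER

We join every vertex $v$ to the minimizer of $X\cdot x$. One could take $p=0$ and any $q$ which is minimized only by $v$. A factor of $d$ is saved if we first move from $v$ to a face which is defined by a 0–1 objective.

**Lemma 4.1.** *For every vertex $v$, there is a set $B$ of $d$ indices such that $v_i<L$ for all $i\in B$, and such that the points of $H$ are determined by their coordinates in $B$.*

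**Proof.** Let $T:=\{i:v_i<L\}$. It suffices to show that no nonzero vector in the span of $\Lambda$ vanishes on $T$. If there is such a vector, then there is one in $\Lambda$, and hence there is one in $\mathcal G$, say $g$. But then $v\pm g\in S$, and $v$ is not a vertex. ∎

Put $q_B(x):=\sum_{i\in B}x_i$, and let $F$ be the face of $H$ on which $q_B$ is minimum. The next proof follows Kleinschmidt and Onn [15].

**Lemma 4.2.** *Every vertex of $F$ has distance at most $dL(3+2\ln d)$ from $v$.*

**Proof.** The function $q_B$ takes nonnegative integer values on the vertices, and $q_B(v)\le dL$. Hence at most $dL$ improving steps lead from $v$ into $F$, and $q_B\le dL$ holds on $F$.

Let $y\ne z$ be vertices of a face $F'\subseteq F$, and suppose that exactly $r$ of the coordinates in $B$ are nonconstant on $F'$. By Lemma 4.1, $r\ge1$. One of these coordinates satisfies $y_i+z_i\le2dL/r$. Walk from both $y$ and $z$, inside $F'$ and decreasing $x_i$ in every step, to the face of $F'$ on which $x_i$ is minimum. This takes at most $2dL/r$ steps altogether, and the new face has fewer nonconstant coordinates in $B$.

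Hence the diameter of $F$ is at most $\sum_{r=1}^d2dL/r\le2dL(1+\ln d)$. ∎

**Theorem 4.3.** *Let the Graver basis of $\Lambda\subseteq\mathbf Z^k$ have 1-norm at most $L$. Then, for every $x^0$, the diameter of $H$ is $O(kL\log(kL))$.*

**Proof.** Let $v$ be a vertex. The parametric path for $p=0$ and $q=q_B$ leads from the minimizer of $X\cdot x$ to a vertex of $F$. By Theorem 3.2 with $R=L$, and by Lemma 3.3, its expected length is at most $8kL(1+\log_2L)$.

Thus the expected distance from $v$ to the minimizer of $X\cdot x$ is at most

$$8kL(1+\log_2L)+dL(3+2\ln d).$$

This minimizer does not depend on $v$. Hence the distance between any two vertices is at most twice the above number. Finally, $d\le k$. ∎

**Corollary 4.4.** *Let $M$ be an integer matrix with $m$ columns, and let the Graver basis of its integer kernel have 1-norm at most $\gamma\ge1$. Then $\operatorname{conv}\{f\in\mathbf Z^m:Mf=\beta,\ l\le f\le u\}$ has diameter $O(m\gamma\log(2m\gamma))$ for all $\beta,l,u$.*

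**Proof.** Here, $k=2m$ and $L=2\gamma$. ∎

If $M$ has $r$ rows and entries of absolute value at most $a$, one can take $\gamma=(2ra+1)^r$ [11]. For fixed $r$ and $a$, the diameter is therefore almost linear in the number of variables.

## 5. MONOTONE PATHS

The paths of the last section are not monotone, and a small diameter does not imply short monotone paths. Black [1] constructed lattice polytopes with coordinates in $\{0,1,2,3\}$ whose monotone diameter is exponential in the dimension. We therefore need a further parameter.

A linear function $w$ **exposes** the vertex $v$ **with weight** $W\ge1$ if

(e1) $w(g)\ge1$ for every $g\in\mathcal G$ with $v+g\in S$,

(e2) $|w(g)|\le W$ for every $g\in\mathcal G$.

**Theorem 5.1.** *Let $w$ expose $v$ with weight $W$, and let the linear function $c$ be bounded below on $H$. Then, almost surely, the parametric path for $p=Lw$ and $q=c$ is a monotone path from $v$ to a minimizer of $c$. Its expected length is at most $16kLW\nu(c)$.*

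**Proof.** For $y\in S$, write $y-v$ as a sum of vectors $g\in\mathcal G$ with $g\sqsubseteq y-v$. Each of them satisfies $v+g\in S$, and so

$$p(g)+X\cdot g\ \ge\ L-\|g\|_1\ \ge\ 0$$

for all $X\in[0,1]^k$. Hence $v$ minimizes both $p$ and $\varphi_0$. Apply Observation 3.1, and Theorem 3.2 with $R=2LW$. ∎

The hypothesis concerns only the start vertex. The normal cones met later may be arbitrarily thin.

## 6. VALID CYCLES AND VERTICES

We turn to balanced networks [12, 13]. Their nodes and arcs come in complementary pairs $v,v'$ and $a,a'$, and the complement of an arc $uv$ is an arc $v'u'$. A **balanced circulation** is an integral circulation $f$ which respects the lower and upper capacities and satisfies $f(a)=f(a')$.

Keep one variable for each of the $m$ arc pairs, and one conservation equation for each of the $n$ node pairs. The balanced circulations are then the integral solutions of a system

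$$Mf=\beta,\qquad l\le f\le u, \tag{3}$$

where $\beta=0$ and every column of $M\in\mathbf Z^{n\times m}$ has 1-norm at most two.

In this section, $M$ is any integer matrix with this property, and $\beta$ is arbitrary. This is the general matching problem of Edmonds and Johnson [10], which includes capacitated $b$-matchings. We identify $H$ with the convex hull of the integral solutions of (3), and $(g,-g)$ with $g$.

The Graver basis consists of the familiar augmentations along valid cycles. We include the short proof of the bounds which we need.

**Lemma 6.1.** *Every Graver vector $g$ of the kernel of $M$ satisfies $\|g\|_1\le2n+1$ and $\|g\|_\infty\le2$.*

**Proof.** Let $Y:=\{0,\pm e_1,\dots,\pm e_n\}$. Take $|g_j|$ copies of the column $\operatorname{sgn}(g_j)M_j$, and write this column in a fixed way as a sum of two terms from $Y$. The copies sum to zero. By the minimality of $g$, no proper nonempty subfamily does.

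Pair the terms $e_i$ with the terms $-e_i$. The terms $0$ are even in number, and we pair them among themselves. This arranges the copies in closed chains, each of which sums to zero. Hence there is only one chain. Its members can be written as $z_t-z_{t-1}$ with cyclic indices, where $z_t\in Y$ is one of the two terms of the $t$-th member.

By minimality again, the $z_t$ are distinct. So there are at most $2n+1$ copies altogether, and at most two of each column. ∎

We can thus take $k=2m$ and $L=4n+2$, and Theorem 4.3 gives

**Corollary 6.2.** *The integer hull of (3) has diameter $O(mn\log(2mn))$.*

Next, we construct an exposing function. Form a graph on the nodes $0,1,\dots,n$ with one **link** for each column. A column with two nonzero entries joins its two rows, and a column $\pm e_i$ joins $i$ to $0$. A column $\pm2e_i$ is a loop at $i$, and a zero column is a loop at $0$.

Let $f$ be a vertex of $H$. Let $\Phi:=\{j:l_j<f_j<u_j\}$ be the set of **free** links. Let $D$ consist of those bridges $j$ of the subgraph $\Phi$ for which $f_j=l_j+1$ or $f_j=u_j-1$.

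**Lemma 6.3.** *The columns in $\Phi\setminus D$ are linearly independent.*

**Proof.** Suppose that a nonzero integral kernel vector $h$ is supported on $\Phi\setminus D$, satisfies $\|h\|_\infty\le2$, and has entries $\pm2$ only on bridges of $\Phi$. Then $f\pm h$ are both feasible, which is impossible at a vertex. We show that a linear dependence would produce such a vector.

Put $e_0:=0$. The columns of a path from $s$ to $t$ can be signed so that they sum to $\pm e_s\pm e_t$. The columns of a cycle through $s$ can be signed so that they sum to $0$ or to $2e_s\neq0$. In the first case, we obtain a vector $h$. So every cycle of $\Phi$ is of the second kind, and in particular avoids the node $0$.

Two cycles with exactly one common node also give a vector $h$. Two distinct cycles with more common nodes contain three internally disjoint paths between two nodes $s,t$. Sign these paths to have sums $e_s\pm e_t$. Two of the sums agree, and again we obtain $h$. Hence the cycles of $\Phi$ are node-disjoint.

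Call these cycles and the node $0$ the **poles**. Suppose that a component of $\Phi\setminus D$ contains two poles, and take a shortest path in it between distinct poles. This path consists of bridges of $\Phi$. Put suitable values $\pm2$ on the path and $\pm1$ on the one or two cycles at its ends. This yields a vector $h$.

So every component has at most one pole. The support of a kernel vector has no leaf except possibly the node $0$. Within a component, it is therefore empty or a single cycle. In the latter case, the entries on the cycle have equal absolute values, and the cycle is of the first kind. This was excluded. ∎

Put $\theta:=2n+2$, and define $w_j$ by the first line which applies:

$$w_j:=\begin{cases}+\theta&\text{if }f_j=l_j,\\-\theta&\text{if }f_j=u_j,\\+1&\text{if }j\in D\text{ and }f_j=l_j+1,\\-1&\text{if }j\in D\text{ and }f_j=u_j-1,\\0&\text{otherwise.}\end{cases} \tag{4}$$

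**Lemma 6.4.** *The function $w$ exposes $f$ with weight $W=(2n+1)(2n+2)$.*

**Proof.** Property (e2) follows from Lemma 6.1. For (e1), let $g$ be a Graver vector such that $f+g$ is feasible.

First, suppose that $g$ is nonzero on some link which is not free. Every such link contributes at least $\theta$ to $w(g)$, and the free links contribute at least $-(2n+1)$ together. Hence $w(g)\ge1$.

Now suppose that $g$ is supported on $\Phi$, and let $j\in D$. Sum the equations $Mg=0$ over a side of the bridge $j$ which does not contain the node $0$. This shows that $g_j$ is even. Since $f+g$ is feasible, $g_j$ is zero or points away from the bound at distance one. So $w_jg_j\ge0$, and $w_jg_j\ge2$ unless $g_j=0$. By Lemma 6.3, $g$ does not vanish on all of $D$. ∎

The lemma shows that the normal cones of $H$ are wide, as Dadush and Hähnle [7] observed for perfect 1-matchings. Together with their theorem, it gives a second proof that the diameter is polynomial in this special case.

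## 7. A STRONGLY POLYNOMIAL PRIMAL ALGORITHM

Let a balanced network with costs $c$ be given, together with a vertex $f$ of its balanced circulation polytope. If all lower capacities vanish, the zero circulation is such a vertex. We count arithmetic operations, and we assume that uniform random numbers in $[0,1]$ are available.

**Primal Simplex Method:**

(1) Compute $w$ by (4), and choose $X\in[0,1]^{2m}$ uniformly. Put $\hat c_j:=(4n+2)w_j+X_j-X_{m+j}$ for all $j$.

(2) If $f$ is optimal for $c$, stop.

(3) Determine the largest $\lambda$ such that $f$ is optimal for $\hat c+\lambda c$. Determine the direction $g$, pointing away from $f$, of the edge which is optimal for this $\lambda$.

(4) Replace $f$ by $f+\alpha g$, where $\alpha$ is the largest integer which preserves feasibility. Go to Step (2).

We call one pass through Steps (2)–(4) a **pivot**.

**Theorem 7.1.** *For every start vertex and all costs and capacities, the method almost surely moves along cost-decreasing edges of the balanced circulation polytope and stops at an optimum. The expected number of pivots is $O(m^2n^3\log(2mn))$. For integral costs of absolute value at most $C\ge1$, it is also $O(mn^3\log(2nC))$. Every pivot takes strongly polynomial time.*

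**Proof.** Up to a constant, $\hat c+\lambda c$ is the function $\varphi_\lambda$ for $p=Lw$ and $q=c$. So the method follows the path of Theorem 5.1. By Lemma 6.4, its expected length is $O(mn^3\nu(c))$. Lemma 3.3 gives both bounds on the number of pivots.

It remains to implement Steps (2) and (3). For given costs, let the **local problem** be to minimize the cost of $g$, where $f+g$ is a balanced circulation and $\|g\|_\infty\le2$. By Lemma 6.1, $f$ is optimal if and only if the local minimum is zero. This settles Step (2).

The local problem is a balanced circulation problem with capacities at most two. As in Section 39 of [13], it is solved by saturating the negative arcs and running $O(m)$ iterations of the PD algorithm. This takes $\tau=O(nm^2)$ steps. Cost values are only added, subtracted, halved and compared.

For Step (3), we use Megiddo's parametric search [18]. Let $\lambda_0$ be the value found in the preceding pivot, with $\lambda_0=0$ at the start. Let $\lambda^*$ be the value sought, which is finite because $f$ is not optimal for $c$. For a given number $\mu$, we have $\mu\le\lambda^*$ if and only if $\mu\le\lambda_0$ or $f$ is optimal for $\hat c+\mu c$. This can be tested in $O(\tau)$ steps.

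Now solve the local problem symbolically for the costs $\hat c+\lambda c$, where $\lambda$ is infinitesimally larger than $\lambda^*$. Every comparison is between two affine functions of $\lambda$, and one test decides it. After $O(\tau^2)$ steps, we obtain a vector $g$ with $c(g)<0$ and $(\hat c+\lambda^*c)(g)=0$. This equation determines $\lambda^*$. The point $f+g$ lies in the optimal face for $\lambda^*$, which is an edge by Observation 3.1. Dividing $g$ by the greatest common divisor of its entries gives the direction. ∎

The bounds on the path length use only Section 6. So they hold for every system (3), and in particular for all capacitated $b$-matching polytopes.

As in cycle canceling, a dual solution is needed only as the final certificate. Every optimal dual solution of the last local problem serves this purpose. Indeed, a tight odd skew cut in the sense of [13] has total slack one, and so it involves none of the artificial bounds $\|g\|_\infty\le2$.

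We mention that $O(m)$ random bits for each $X_j$ suffice with high probability. The path is determined by the order of the ratios $\hat c(g)/c(g)$ for $\|g\|_\infty\le2$ and $c(g)<0$, that is, by the signs of at most $25^m$ affine functions of $X$. Rounding $X$ to multiples of $\delta$ changes a given sign with probability at most $4m\delta$. For a suitable $\delta=2^{-O(m)}$, the path is therefore unchanged with probability at least $1-2^{-m}$.

## 8. APPLICATION TO BOUNDED SUBDETERMINANTS

A matrix $A\in\mathbf Z^{k\times d}$ of rank $d$ is **$\Delta$-modular** if all its $d\times d$ minors have absolute value at most $\Delta$. Lee et al. [17] proved that such a matrix has $O(d^2\Delta^2)$ distinct rows. Among several constraints with the same row, only the strongest matters. So we may assume $k=O(d^2\Delta^2)$.

**Theorem 8.1.** *If $A\in\mathbf Z^{k\times d}$ is $\Delta$-modular, then $\operatorname{conv}\{z\in\mathbf Z^d:Az\le b\}$ has diameter $O(k^2d\Delta\log(2k\Delta))$ for every $b$. In particular, its diameter is $O(d^5\Delta^5\log(2d\Delta))$.*

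**Proof.** We first recall the argument of Cook et al. [5] for

$$\|g\|_\infty\le d\Delta\qquad(g\in\mathcal G). \tag{5}$$

Intersect the span of $\Lambda=A\mathbf Z^d$ with an orthant which contains $g$. By Cramer's rule, the extreme rays of this cone are spanned by lattice vectors whose entries are, up to sign, $d\times d$ minors of $A$ or zero. Write $g$ as a nonnegative combination of at most $d$ of these vectors. If some coefficient is at least one, then $g$ equals the corresponding vector, by minimality. Otherwise, (5) is clear.

Now apply Theorem 4.3 with $L=2kd\Delta$. ∎

For monotone paths, we need to know that few dimensions remain at a vertex once the tight constraints are fixed. The next lemma and the idea of its proof are due to Kuhlmann and Weismantel [16].

**Lemma 8.2.** *Let $A_0\in\mathbf Z^{k\times r}$ be $\Delta$-modular, and suppose that $A_0\mathbf Z^r$ contains no vector of maximum norm one. Then $r<\Delta^2$.*

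**Proof.** Choose an $r\times r$ submatrix $A_B$ whose determinant has the largest absolute value, say $\delta$. All square minors of $E:=A_0A_B^{-1}$ have absolute value at most one. The columns of $E$ generate a lattice in which $A_0\mathbf Z^r$ has index $\delta$.

If $r\ge\Delta^2$, then $\delta$ of the columns lie in the same coset. Delete all other columns of $E$. The differences of the remaining columns are nonzero vectors of $A_0\mathbf Z^r$, and so is their sum.

For $s\ne t$, the difference of the columns $s$ and $t$ has an entry of absolute value at least two. Hence some row has the entries $+1$ and $-1$ in these two columns. The $2\times2$ minors then show that every row $\rho$ satisfies $|\rho_s+\rho_t|\le1$. As this holds for all pairs, the row just found is $\pm(e_s-e_t)$.

The rows $\pm(e_t-e_{t+1})$ for $1\le t<\delta$, together with an arbitrary row $\rho$, have determinant $\pm\sum_t\rho_t$. So the sum of the columns has maximum norm at most one, a contradiction. ∎

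**Theorem 8.3.** *Let $A\in\mathbf Z^{k\times d}$ be $\Delta$-modular, and let the linear function $c$ be bounded below on $\operatorname{conv}\{z\in\mathbf Z^d:Az\le b\}$. Then every vertex is joined to a minimizer of $c$ by a monotone path of length at most $(2\Delta)^{O(\Delta^2)}d^{O(1)}$. The exponent of $d$ does not depend on $\Delta$.*

**Proof.** Let $v$ be a vertex, written in the slack variables. Put $T:=\{i:v_i=0\}$, and let $\Lambda_0$ consist of the vectors of $\Lambda$ which vanish on $T$. Denote its rank by $r$.

After a unimodular change of variables, the last $r$ columns of $A$ form a basis $A_0$ of $\Lambda_0$. The rows in $T$ have rank $d-r$. Any $r\times r$ submatrix of $A_0$, completed by $d-r$ independent rows from $T$, gives a block triangular $d\times d$ matrix. This shows that $A_0$ is $\Delta$-modular.

Since $v$ is a vertex and $v_i\ge1$ outside $T$, the lattice $\Lambda_0$ contains no vector of maximum norm one. Hence $r<\Delta^2$. By (5), applied to $A_0$, every $g\in\mathcal G\cap\Lambda_0$ satisfies $\|g\|_\infty\le\Delta^3$.

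Choose a set $B$ of $r$ coordinates which determine the vectors of $\Lambda_0$. Since $v$ is a vertex, the system

$$\sum_{i\in B}y_ig_i\ge1\qquad(g\in\mathcal G\cap\Lambda_0,\ v+g\in S)$$

has a solution $y$. By Cramer's rule, it has one with $|y_i|\le\eta:=r!\,\Delta^{3r}$ for all $i$. Put

$$w(x):=(\eta L+1)\sum_{i\in T}x_i+\sum_{i\in B}y_ix_i .$$

Let $g\in\mathcal G$ with $v+g\in S$. Then $g\ge0$ on $T$. If $g\notin\Lambda_0$, the first term of $w(g)$ is at least $\eta L+1$, and the second is at least $-\eta L$. If $g\in\Lambda_0$, then $w(g)\ge1$ by the choice of $y$.

Thus $w$ exposes $v$ with weight $O(\eta L^2)$. We have $\eta=(2\Delta)^{O(\Delta^2)}$, and both $k$ and $L$ are polynomial in $d$ and $\Delta$. The assertion follows from Theorem 5.1 and Lemma 3.3. ∎

Theorems 8.1 and 8.3 establish the existence of short paths. They do not give a polynomial algorithm for $\Delta$-modular integer programs, since we have no analogue of Step (3) in that setting. We also leave open whether the bound of Theorem 8.3 can be made polynomial in $\Delta$, and whether the pivot rule of Section 7 can be derandomized.

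## REFERENCES

[1] A.E. Black, Monotone diameters of lattice polytopes, arXiv:2609.08647, 2026.

[2] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle, and M. Niemeier, On sub-determinants and the diameter of polyhedra. Discrete Comput Geom 52 (2014), 102–115.

[3] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner, Smoothed analysis of the successive shortest path algorithm. SIAM J Comput 44 (2015), 1798–1819.

[4] T. Brunsch and H. Röglin, Finding short paths on polytopes by the shadow vertex algorithm, Proc ICALP 2013, 279–290.

[5] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos, Sensitivity theorems in integer linear programming. Math Program 34 (1986), 251–264.

[6] W.H. Cunningham and A.B. Marsh, A primal algorithm for optimum matching. Math Program Stud 8 (1978), 50–72.

[7] D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra. Discrete Comput Geom 56 (2016), 882–909.

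[8] J.A. De Loera, R. Hemmecke, and J. Lee, On augmentation algorithms for linear and integer-linear programming: From Edmonds–Karp to Bland and beyond. SIAM J Optim 25 (2015), 2494–2511.

[9] M. Dyer and A. Frieze, Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. Math Program 64 (1994), 1–16.

[10] J. Edmonds and E.L. Johnson, Matching: A well-solved class of integer linear programs, Combinatorial structures and their applications, Gordon and Breach, New York, 1970, 89–92.

[11] F. Eisenbrand, C. Hunkenschröder, and K.-M. Klein, Faster algorithms for integer programs with block structure, Proc ICALP 2018, Article 49.

[12] C. Fremuth-Paeger and D. Jungnickel, Balanced network flows (I): A unifying framework for design and analysis of matching algorithms. Networks 33 (1999), 1–28.

[13] C. Fremuth-Paeger and D. Jungnickel, Balanced network flows (VII): Primal-dual algorithms. Networks 39 (2002), 35–42.

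[14] S. Gass and T. Saaty, The computational algorithm for the parametric objective function. Naval Res Logist Quart 2 (1955), 39–45.

[15] P. Kleinschmidt and S. Onn, On the diameter of convex polytopes. Discrete Math 102 (1992), 75–77.

[16] S. Kuhlmann and R. Weismantel, A threshold phenomenon for the shortest lattice vector problem in the infinity norm, preprint, 2025.

[17] J. Lee, J. Paat, I. Stallknecht, and L. Xu, Polynomial upper bounds on the number of differing columns of Δ-modular integer programs. Math Oper Res 48 (2023), 2267–2286.

[18] N. Megiddo, Combinatorial optimization with rational objective functions. Math Oper Res 4 (1979), 414–424.

[19] R.R. Meyer, On the existence of optimal solutions to integer and mixed-integer programming problems. Math Program 7 (1974), 223–235.

[20] K. Mulmuley, U.V. Vazirani, and V.V. Vazirani, Matching is as easy as matrix inversion. Combinatorica 7 (1987), 105–113.

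[21] J.B. Orlin, A polynomial time primal network simplex algorithm for minimum cost flows. Math Program 78 (1997), 109–129.

[22] T. Radzik, Fractional combinatorial optimization, Handbook of combinatorial optimization, Vol. 1, Kluwer, Boston, 1998, 429–478.

[23] A.S. Schulz and R. Weismantel, The complexity of generic primal algorithms for solving general integer programs. Math Oper Res 27 (2002), 681–692.
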